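# SINGULAR SOLUTIONS FOR ARBITRARY DATA AND NEUMANN CONTROL OF THE THREE-DIMENSIONAL STATIONARY NAVIER–STOKES EQUATIONS WITH STRESS BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Navier–Stokes equations in a bounded, piecewise smooth Lipschitz domain of $\mathbb R^3$, with a stress or do-nothing condition on part or all of the boundary. The velocity is prescribed on the rest, with zero flux through any boundary component on which only the velocity is given. For every viscosity and data of any size, we prove that there are infinitely many weak solutions in the critical space $W^{1,3/2}$. They belong to $H^1$ away from finitely many boundary points, at which the Dirichlet integral diverges. They approximate in $L^3$ every $H^1$ flow that has the given body force and velocity data and is $H^2$ near one smooth point of the stress boundary. The same approximation is achieved by $H^1$ solutions with Neumann controls of arbitrarily small $L^1$-norm. When the stress is prescribed on the whole of a smooth boundary, we show that these exponents are sharp and that optimal tracking in $L^s$ degenerates for $s\le3$. Existence in $H^1$ for every datum is not settled.

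## 1. Introduction

We seek a velocity $u$ and a pressure $p$ such that

$$-\nu\operatorname{div}(\nabla u+\mu\nabla u^T)+u\cdot\nabla u+\nabla p=f\quad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}u=0\quad\text{in }\Omega,\tag{1.2}$$

$$-pn+\nu(\nabla u+\mu\nabla u^T)n+\nu\alpha u=h+g\quad\text{on }\Gamma_N,\tag{1.3}$$

and

$$u=u_D\quad\text{on }\Gamma_D.\tag{1.4}$$

Here $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain with boundary $\Gamma$ and outer normal $n$. The set $\Gamma_N\subset\Gamma$ is open and nonempty, and $\Gamma_D=\Gamma\setminus\Gamma_N$ may be empty. We assume that $\Gamma$ is of class $C^\infty$ near almost every point of $\Gamma_N$, and we write $\Gamma_N^*$ for the open set of such points. Smooth domains, polyhedra, and truncated pipes all qualify.

The data are $\nu>0$, $\mu\in[0,1]$, $0\le\alpha\in L^\infty(\Gamma)$, $f\in L^2(\Omega)$, $h\in L^2(\Gamma_N)$, and $u_D\in H^{1/2}(\Gamma)$. We require that $u_D$ have zero flux through each component of $\Gamma$ contained in $\Gamma_D$. The function $g$ is a Neumann control, and $g=0$ is the uncontrolled problem.

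For $\mu=1$, condition (1.3) is the stress condition of Gunzburger, Hou, and Svobodny [7]. For $\mu=0$ and $\alpha=0$, it is the do-nothing condition of Heywood, Rannacher, and Turek [8]. In either case the energy balance contains the term $\frac12\int_\Gamma(u\cdot n)|u|^2$, which has no sign, so that Leray's existence proof is unavailable.

The existence theorems that we know of in the literature either require small data [8, 17] or change the problem, by modifying (1.3) [3] or by passing to a variational inequality [12]. Examples of nonuniqueness are given in [13]. In [7] the missing estimate is supplied by the cost functional. The case of interest here is

$$\mathcal J_{s,q}(u,g)=\frac1s\int_\Omega|u-u_0|^s\,d\Omega+\frac1q\int_{\Gamma_N}|g|^q\,d\Gamma,\tag{1.5}$$

and [7] takes $s=4$ and $q=2$, up to an equivalent norm. The same device is used for evolution problems in [18].

We prove that the unmodified, uncontrolled problem is solvable for all data in $W^{1,3/2}(\Omega)$. This is the largest first-order Sobolev space for which the Sobolev inequality makes $u\cdot\nabla u$ integrable. In this class, (1.3) places almost no restriction on the flow. Consider any $H^1$ solution of (1.1), (1.2), and (1.4) that is $H^2$ near one point of $\Gamma_N^*$. Whatever its boundary stress, it is an $L^3$-limit of solutions of the full problem (Theorem 4.2). It is also an $L^3$-limit of $H^1$ solutions whose controls tend to zero in $L^1$ (Theorem 5.1).

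For smooth $\Gamma=\Gamma_N$, neither statement holds with a better exponent (Theorem 5.2). The uncontrolled solutions that we construct have infinite Dirichlet integral, and we do not decide whether an $H^1$ solution exists for every datum.

The proof rests on a singular solution that we call a *jet*. Fluid entering through $\Gamma_N$ carries momentum, which drives further inflow. In three dimensions this feedback is scale invariant, and it sustains an inflow of size $1/(r\log(1/r))$ at distance $r$ from a boundary point. No force is applied at that point. Seen from a distance, however, the jet acts as a point force, which may be prescribed freely among the small vectors of a cone. An array of jets, together with a constant pressure, can therefore imitate any boundary stress.

This behavior is due to (1.3). Isolated interior singularities of size $o(1/r)$ are removable [11], and $L^3$ solutions of the Dirichlet problem with regular data are regular [10]. The solutions obtained by convex integration in [19] are merely square integrable and are singular in the interior.

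Our model for the logarithmic singularity is the one found by Aviles [2] for $-\Delta u=u^{N/(N-2)}$. Such singularities were glued into bounded domains by Pacard [15], and a boundary analogue appears in [4]. The use of unique continuation to remove a cokernel by means of boundary data follows Saut and Temam [16].

In §2 we construct the jets in a half-space. In §3 we examine the linearized problem, and in §4 we prove the existence theorem. Neumann controls and the functional (1.5) are treated in §5.

We use the same symbols for spaces of scalar and vector fields. The $H^1(\Omega)$-norm is $\|\cdot\|_1$, and $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ are the integrals of products over $\Omega$ and $\Gamma$. The letter $C$ stands for constants that may differ between occurrences. Dividing $u$ and $u_D$ by $\nu$, and $p,f,h,g$ by $\nu^2$, we may and do assume that $\nu=1$. We set

$$\sigma(u,p)=\nabla u+\mu\nabla u^T-pI,\qquad c(u,w,v)=(u\cdot\nabla w,v),$$

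$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\},$$

and

$$\mathcal F(u,p)(v)=(\sigma(u,p),\nabla v)+c(u,u,v)+(\alpha u,v)_\Gamma-(f,v)-(h,v)_\Gamma.$$

Functions on $\Gamma_N$ are identified with the elements of $V^*$ that they define.

A *weak solution* is a pair $(u,p)\in W^{1,3/2}(\Omega)\times L^{3/2}(\Omega)$ that satisfies (1.2), (1.4), and

$$\mathcal F(u,p)(v)=(g,v)_\Gamma\quad\text{for all Lipschitz }v\in V.\tag{1.6}$$

Since $W^{1,3/2}(\Omega)\subset L^3(\Omega)$, all these integrals converge absolutely. Test functions need not vanish at singular points, so (1.6) excludes hidden point forces. An *$H^1$ solution* is a weak solution in $H^1(\Omega)\times L^2(\Omega)$.

## 2. Jets in a half-space

**2.1. The Green matrix.** Let $H=\{x_3>0\}$, $x=(x',x_3)$, $r=|x|$, and $B_d^+=H\cap\{r<d\}$. Set

$$m=1-\mu,\qquad a_1=\frac2{4-m^2},\qquad a_2=\frac m{4-m^2},\qquad q_0=\frac{a_1^2}{2\pi},\qquad \kappa=\frac32-\frac{3m^2}8.$$

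Note that $\kappa\ge9/8$.

**Lemma 2.1.** *There exist a matrix $\mathcal G(x,y)$, solenoidal in $x$, and a row vector $\Pi(x,y)$ such that*

$$\int_H\sigma(\mathcal G(\cdot,y)b,\Pi(\cdot,y)b):\nabla v\,dx=b\cdot v(y)$$

*for all $y\in\overline H$, $b\in\mathbb R^3$, and $v\in C_c^\infty(\overline H)$. They are homogeneous of degrees $-1$ and $-2$, and, for all multi-indices $i,j$,*

$$|\partial_x^i\partial_y^j\mathcal G|+|x-y|\,|\partial_x^i\partial_y^j\Pi|\le C_{ij}|x-y|^{-1-|i|-|j|}.\tag{2.1}$$

*With $G(x)=\mathcal G(x,0)$ and $S_+$ the upper unit hemisphere,*

$$Q(b):=-\int_{S_+}(Gb)\cdot\nabla(Gb)\,dS=q_0\Big(\kappa b_3b',\ b_3^2+\frac{m^2}8|b'|^2\Big).\tag{2.2}$$

*Proof.* Take the Fourier transform in $x'$, with dual variable $\xi$ and $k=|\xi|$. The decaying solutions of the Stokes equations are

$$\hat u=\big(A+\tfrac12P_0x_3(-i\xi/k,1)\big)e^{-kx_3},\qquad\hat p=P_0e^{-kx_3},$$

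where $A=(A_L\,i\xi/k+A_T,A_3)$, $A_T\cdot\xi=0$, and $P_0=2k(A_L+A_3)$. If the boundary force $b=-\hat\sigma e_3$ is decomposed in the same way as $A$, then

$$b_L=k(2A_L+mA_3),\qquad b_3=k(2A_3+mA_L),\qquad b_T=kA_T.$$

Hence $kA_L=a_1b_L-a_2b_3$ and $kA_3=a_1b_3-a_2b_L$.

To obtain $(\mathcal G,\Pi)$, subtract from the free-space Stokeslet the decaying solution with the same boundary force. The subtracted velocity has the symbol $k^{-1}e^{-k(x_3+y_3)}$ times a polynomial in $kx_3$, $ky_3$, and $\xi/k$. It is therefore homogeneous of degree $-1$ in $(x'-y',x_3,y_3)$, and smooth away from the origin for $x_3,y_3\ge0$. The pressure is treated likewise. This proves (2.1).

On the unit circle $|\theta|=1$, the inverse transforms of $1/k$, $\xi\xi^T/k^3$, and $i\xi/k^2$ are $1/(2\pi)$, $(I-\theta\theta^T)/(2\pi)$, and $-\theta/(2\pi)$. Thus

$$2\pi\,G(\theta,0)b=\big(a_1b'+(1-a_1)(b'\cdot\theta)\theta+a_2b_3\theta,\ \ a_1b_3-a_2\,b'\cdot\theta\big).$$

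Integrate $\operatorname{div}(Gb\otimes Gb)$ over the half-shell $1<r<e$. The spherical boundary terms cancel by homogeneity, and so

$$Q(b)=\int_{|\theta|=1}(Gb)_3\,Gb\,d\theta=\frac1{4\pi}\big((a_1^2+a_1-a_2^2)b_3b',\ 2a_1^2b_3^2+a_2^2|b'|^2\big).$$

This is (2.2). ∎

For $T\ge1$ and $0<r\le1$, we write

$$t=\log(1/r),\qquad\beta=\beta(r)=\frac1{T+t}.$$

**Lemma 2.2.** *Let $|F|\le\beta^2r^{-3}$ in $B_1^+$ and $F=0$ elsewhere. Put*

$$u(x)=\int_H\mathcal G(x,y)F(y)\,dy,\qquad p(x)=\int_H\Pi(x,y)F(y)\,dy,\qquad M(r)=\int_{B_r^+}F\,dy.$$

*Then, for $r\le1$ and with $C$ independent of $T$,*

$$r|u-GM|+r^2|\nabla u-(\nabla G)M|+r^2|p-\Pi(x,0)M|\le C\beta^2.\tag{2.3}$$

*Here $(\nabla G)M$ is the gradient of $GM$ with $M$ held fixed.*

*Proof.* The function $\beta$ is increasing in $r$, and $\beta(\varrho)\le\beta(r)(1+\log(\varrho/r))$ for $r\le\varrho\le1$. We estimate $u-GM$ over three regions.

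For $|y|<r/2$, (2.1) gives $|\mathcal G(x,y)-G(x)|\le C|y|r^{-2}$, and the contribution is at most $C\beta(r)^2/r$. For $r/2\le|y|\le2r$, the same bound follows from $|F|\le C\beta(r)^2r^{-3}$ and the local integrability of the kernel. The remaining region contributes at most

$$C\int_r^1\beta(\varrho)^2\varrho^{-2}\,d\varrho\le C\beta(r)^2/r.$$

The kernels $\nabla_x\mathcal G$ and $\Pi$ are also locally integrable, and the same argument applies to them with one more power of $r^{-1}$. ∎

**2.2. Construction of the jets.** For $F=-u\cdot\nabla u$, the two lemmas suggest that $dM/dt\approx-Q(M)$. This equation has an open set of solutions that tend to zero as $t\to\infty$.

**Theorem 2.3.** *There exist $\eta,b_*,C>0$ with the following property. For each $b$ in*

$$\mathcal C=\{b:0<b_3\le b_*,\ |b'|\le\eta b_3\},$$

*let $T=1/(q_0b_3)$. Then there is a pair $(u,p)$, smooth in $\overline H\cap\{0<r<1\}$, such that $\operatorname{div}u=0$,*

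$$\int_H\big(\sigma(u,p):\nabla v+(u\cdot\nabla u)\cdot v\big)\,dx=0\tag{2.4}$$

*for all Lipschitz $v$ supported in $\{r<1\}$, and*

$$\int_{B_1^+}u\cdot\nabla u\,dx=-b.\tag{2.5}$$

*It satisfies*

$$r|u|+r^2|\nabla u|+r^2|p|\le C\beta\quad(r\le1),\qquad r^3|\nabla\sigma(u,p)|\le C\beta\quad(r\le3/4),\tag{2.6}$$

*and*

$$u=\beta\,\big(q_0^{-1}G(x)e_3+o(1/r)\big)\quad\text{as }r\to0.\tag{2.7}$$

*The functions $ru$, $r^2\nabla u$, and $r^2p$ depend continuously on $b$ in the supremum norm.*

*Proof.* Let $N(X)=q_0^{-1}Q(e_3+X)-e_3-X$. By (2.2), $N(0)=0$ and $DN(0)=\operatorname{diag}(\kappa-1,\kappa-1,1)\ge I/8$. Choose $\delta\in(0,1)$ such that

$$(N(X)-N(\tilde X))\cdot(X-\tilde X)\ge\tfrac1{16}|X-\tilde X|^2\quad\text{for }|X|,|\tilde X|\le\delta,\tag{2.8}$$

and set $\eta=\delta/2$.

Consider bounded continuous functions $X(t)$ and $Y(x)=(Y_0,Y_1)$ with $\|X\|_\infty\le\delta$ and $\|Y\|_\infty\le T^{1/2}$. We give this set the metric induced by $\|X\|_\infty+T^{-1/2}\|Y\|_\infty$. To each such pair we associate

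$$B=\frac\beta{q_0}(e_3+X),\qquad u^\flat=GB+\frac{\beta^2}rY_0,\qquad W^\flat=(\nabla G)B+\frac{\beta^2}{r^2}Y_1.$$

Let $F=-W^\flat u^\flat$ in $B_1^+$, extended by zero, and let

$$D(t)=\int_{S_+}r^3F(r\omega)\,dS(\omega)-Q(B(t)).$$

By (2.2), the terms of $D$ that contain no factor $Y$ cancel. Therefore

$$|F|\le C\beta^2r^{-3},\qquad|D|\le CT^{1/2}\beta^3.\tag{2.9}$$

For two pairs, the differences of the $F$'s and of the $D$'s obey the same bounds multiplied by the distance between the pairs.

We now define a new pair $(X^+,Y^+)$. With $u,p,M$ obtained from $F$ as in Lemma 2.2, let

$$Y_0^+=r\beta^{-2}(u-GM),\qquad Y_1^+=r^2\beta^{-2}(\nabla u-(\nabla G)M).$$

Let $X^+$ solve

$$\frac{dX^+}{dt}=-\beta N(X^+)-\frac{q_0D}\beta,\qquad X^+(0)=(b'/b_3,0).\tag{2.10}$$

By (2.3) and (2.9), $\|Y^+\|_\infty\le C$. By (2.8) and (2.9), as long as $|X^+|\le\delta$,

$$\frac d{dt}|X^+|\le-\frac\beta{16}|X^+|+CT^{1/2}\beta^2.\tag{2.11}$$

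Since $\int_0^\infty\beta^2\,dt=1/T$, we obtain $|X^+|\le\delta/2+CT^{-1/2}$. The same estimates for differences show that the map has Lipschitz constant at most $CT^{-1/2}$. If $b_*$ is small, then $T$ is large, and the map is a contraction of the set into itself.

At the fixed point, (2.10) says that $dB/dt=-Q(B)-D$ and $B(0)=b$. The definition of $D$ gives $dM/dt=-Q(B)-D$ as well. Both $B$ and $M$ tend to zero as $t\to\infty$, so $B=M$. Consequently $u^\flat=u$, $W^\flat=\nabla u$, and $F=-u\cdot\nabla u$ in $B_1^+$.

Since $F$ is integrable, Lemma 2.1 and Fubini's theorem give (2.4), first for smooth $v$ and then by approximation. The identity $M(1)=b$ is (2.5). The first bound in (2.6) follows from (2.3). Smoothness and the second bound follow from the local estimates of [1] on rescaled half-annuli; the complementing condition was verified in the proof of Lemma 2.1. Because $\int_0^\infty\beta\,dt=\infty$, (2.11) implies that $X(t)\to0$, which gives (2.7).

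Finally, changing $T$ to a nearby value $\tilde T$ changes $\beta$ by at most $C|T-\tilde T|\beta^2$. Hence the contraction depends continuously on $b$. Its fixed point satisfies $\|Y\|_\infty\le C$, and so lies in the admissible set for all nearby $b$. It therefore depends continuously on $b$ too. ∎

Since $\beta\le C|b|$ and $\beta^{3/2}$ is integrable in $t$, we have

$$\|u\|_{L^3(B_1^+)}^3\le C|b|^2,\qquad\nabla u,\ p\in L^{3/2}(B_1^+).\tag{2.12}$$

The scaling $(u,p)\mapsto(d^{-1}u(x/d),d^{-2}p(x/d))$ gives a jet in $B_d^+$. It preserves (2.4), (2.5), and (2.12), and it preserves (2.6) with $\beta(r/d)$ in place of $\beta$.

*Remark.* For $\mu=1$, the matrix $G$ is twice the Stokeslet. With the viscosity restored, (2.7) reads

$$u(x)\sim\frac{2\nu}{r\log(1/r)}\Big(e_3+\frac{x_3x}{r^2}\Big).$$

The leading term does not depend on $b$. This is why the force seen at distance one is a free parameter.

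## 3. The linearized problem

**3.1. Reference flows.** A *reference flow* is a pair $(U,P)\in H^1(\Omega)\times L^2(\Omega)$ that satisfies (1.1), (1.2), and (1.4), and for which $U\in H^2(\Omega\cap B)$ for some ball $B$ centered on $\Gamma_N^*$. Condition (1.3) is not imposed. By interior regularity, $U\in H^2_{\rm loc}(\Omega)$.

**Lemma 3.1.** *Reference flows exist for all data.*

*Proof.* Modify $u_D$ on $\Gamma_N^*$ so that it vanishes near one point and has zero flux through every component of $\Gamma$. Leray's theorem [6, Chapter IV] gives an $H^1$ solution of the resulting Dirichlet problem. Local boundary regularity makes it $H^2$ near the chosen point. ∎

**3.2. Removal of the cokernel.** Fix a reference flow. For $(w,\tilde p)\in V\times L^2(\Omega)$, define $\mathcal L(w,\tilde p)\in V^*$ by

$$\mathcal L(w,\tilde p)(v)=(\sigma(w,\tilde p),\nabla v)+c(U,w,v)+c(w,U,v)+(\alpha w,v)_\Gamma.$$

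**Lemma 3.2.** *There is a finite-dimensional space $E\subset L^\infty(\Gamma_N)$ such that*

$$(w,\tilde p,e)\mapsto(\mathcal L(w,\tilde p)-e,\ \operatorname{div}w)$$

*maps $V\times L^2(\Omega)\times E$ onto $V^*\times L^2(\Omega)$. In particular, it has a bounded linear right inverse $\mathcal S$.*

*Proof.* The divergence maps $V$ onto $L^2(\Omega)$, because $\Gamma_N$ is open and nonempty. Together with Korn's inequality, this shows that $(w,\tilde p)\mapsto(\mathcal L(w,\tilde p),\operatorname{div}w)$ is a compact perturbation of an isomorphism. Its range is closed, and its annihilator is the finite-dimensional space of pairs $(\zeta,\psi)\in V\times L^2(\Omega)$ with

$$\mathcal L(w,\tilde p)(\zeta)=(\psi,\operatorname{div}w)\quad\text{for all }(w,\tilde p).$$

It suffices to show that such a pair vanishes if $\zeta=0$ on $\Gamma_N$. We may then choose $E$ so that no nonzero element of the annihilator is orthogonal to it.

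Suppose that $\zeta=0$ on $\Gamma_N$. Shrink $B$ so that $B\cap\Gamma\subset\Gamma_N^*$ and $U$ extends to an $H^2$ field on $B$. Extend $\zeta$ and $\psi$ by zero to $\Omega'=\Omega\cup B$. Then $\operatorname{div}\zeta=0$ and

$$\Delta\zeta=\nabla\psi-U\cdot\nabla\zeta+(\nabla U)^T\zeta,\qquad\Delta\psi=\operatorname{div}\big(\zeta\cdot\nabla U-(\nabla U)^T\zeta\big)\quad\text{in }\Omega'.\tag{3.1}$$

The second equation is the divergence of the first, and it shows that $\psi\in H^1_{\rm loc}(\Omega')$. Locally, $U\in L^\infty$ and $\nabla U\in L^6$.

If $\zeta\not\equiv0$, there is an open ball $B_0$, with closure in $\Omega'$, in which $\zeta=0$ and whose boundary contains a point $x_1$ of the support of $\zeta$. After subtracting a constant, we have $\psi=0$ in $B_0$. Let $x_0$ be the center of a smaller ball in $B_0$ tangent to it at $x_1$. Put $\phi=\exp(-K|x-x_0|^2)$ and $\|v\|_\tau=\|e^{\tau\phi}v\|_{L^2}$.

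We use the following Carleman estimate [5, 9]. For $K$ large, for $v\in H^1$ supported near $x_1$ with $\Delta v=F_0+\operatorname{div}F_1$, and for all large $\tau$,

$$\tau^{3/2}\|v\|_\tau+\tau^{1/2}\|\nabla v\|_\tau\le C\big(\|F_0\|_\tau+\tau\|F_1\|_\tau\big).\tag{3.2}$$

Let $\chi$ be a cutoff equal to one near $x_1$, and let $\mathcal N$ be the left side of (3.2) for $v=\chi\zeta$. The commutator terms are supported where $\phi\le\phi(x_1)-\delta_1$ for some $\delta_1>0$. They contribute at most $\mathcal R=C\tau e^{\tau(\phi(x_1)-\delta_1)}$. The Hölder and Sobolev inequalities give

$$\big\||\nabla U|\chi\zeta\big\|_\tau\le C\|e^{\tau\phi}\chi\zeta\|_{L^3}\le C\tau^{-1}\mathcal N.$$

Applying (3.2) to $\chi\psi$ yields $\|\nabla(\chi\psi)\|_\tau\le C\tau^{-1/2}\mathcal N+\mathcal R$. Applying it to $\chi\zeta$ then yields $\mathcal N\le C\tau^{-1/2}\mathcal N+C\mathcal R$. Letting $\tau\to\infty$, we find that $\zeta=0$ near $x_1$, a contradiction.

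Thus $\zeta=0$. Since the divergence is onto, $\psi=0$ as well. ∎

## 4. Existence of solutions for arbitrary data

**4.1. Arrays of jets.** Let $\Gamma_0$ be a nonempty open subset of $\Gamma$ with compact closure in $\Gamma_N^*$. Let $\gamma_e\in L^\infty(\Gamma_0)$, extended by zero, depend continuously on a parameter $e$ in a compact set. Suppose that

$$-\gamma_e\cdot n\ge1,\qquad|\gamma_e-(\gamma_e\cdot n)n|\le\frac\eta2|\gamma_e\cdot n|\quad\text{a.e. on }\Gamma_0.\tag{4.1}$$

Constants in this subsection may depend on $\Gamma_0$ and on this family, but not on $e$ or on the small parameter $d$.

Choose a maximal $4d$-separated set $\{x_j\}$ in $\Gamma_0$. It has at most $Cd^{-2}$ points. Partition $\Gamma_0$ into cells $\Gamma_j$ with

$$\Gamma_0\cap B(x_j,2d)\subset\Gamma_j\subset B(x_j,4d).$$

Let $\Psi_j$ be smooth charts with uniformly bounded derivatives that map a fixed half-ball onto a neighborhood of $x_j$ in $\Omega$. We require that $\Psi_j(0)=x_j$, and that $O_j=D\Psi_j(0)$ be orthogonal with $O_je_3=-n(x_j)$. Put

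$$b_j=O_j^T\int_{\Gamma_j}\gamma_e\,d\Gamma.$$

For small $d$, we have $b_j\in\mathcal C$ and $|b_j|\le Cd^2$.

Let $(u_j,p_j)$ be the jet in $B_d^+$ with force $b_j$. Fix a smooth cutoff equal to one for $|y|\le1/4$ and supported in $|y|<1/2$, and let $\chi$ be its dilation by $d$. Define

$$z(\Psi_j(y))=O_j\chi(y)u_j(y),\qquad\varpi(\Psi_j(y))=\chi(y)p_j(y),\tag{4.2}$$

with $z=0$ and $\varpi=0$ elsewhere. The supports of the pieces are disjoint and do not meet $\Gamma_D$. Finally, let

$$R(v)=(\sigma(z,\varpi),\nabla v)+c(z,z,v)+(\alpha z,v)_\Gamma,\qquad K_zw=c(z,w,\cdot)+c(w,z,\cdot).$$

**Lemma 4.1.** *The functional $R$, initially defined on Lipschitz fields, extends to an element of $V^*$, and*

$$\|R+\gamma_e\|_{V^*}+\|\operatorname{div}z\|_{L^2}+\|z\|_{L^3}+\|K_z\|_{H^1\to V^*}\le Cd^{1/2}.\tag{4.3}$$

*For fixed $d$, the quantities $R$, $\operatorname{div}z$, and $K_z$ are continuous in $e$ in these norms.*

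*Proof.* Write $v_j=O_j^Tv\circ\Psi_j$, $r=|y|$, and

$$[v]_j^2=\int_{B_{8d}^+}\big(|\nabla v_j|^2+d^{-2}|v_j|^2\big)\,dy.$$

The sets $\Psi_j(B_{8d}^+)$ have bounded overlap and lie within distance $Cd$ of $\Gamma$. Hence

$$\sum_j\|\nabla v_j\|_{L^2(B_{8d}^+)}^2\le C\|v\|_1^2,\qquad\sum_j[v]_j^2\le Cd^{-1}\|v\|_1^2.\tag{4.4}$$

The Hardy and trace inequalities bound $\|v_j/r\|_{L^2(B_d^+)}$, and the $L^4$-norm of $v_j$ on the flat boundary of $B_d^+$, by $C[v]_j$.

By (2.6) and (4.4),

$$|(K_zw)(v)|\le C\sum_j|b_j|\,[w]_j[v]_j\le Cd\,\|w\|_1\|v\|_1.$$

By (2.12), $\|z\|_{L^3}^3\le Cd^2$. The charts change the coefficients of all differential expressions by $O(r)$, so $|\operatorname{div}z|\le C|b_j|/(dr)$ on the $j$th piece. This gives $\|\operatorname{div}z\|_{L^2}^2\le Cd$.

To estimate $R$, we compare its $j$th piece with

$$R_j^\flat(v_j)=\int_H\Big(\sigma(\chi u_j,\chi p_j):\nabla v_j+\big(\chi u_j\cdot\nabla(\chi u_j)\big)\cdot v_j\Big)\,dy.$$

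The difference, including the term containing $\alpha$, is at most

$$C\int_{B_d^+}\Big(\frac{|b_j|}r|\nabla v_j|+\frac{|b_j|^2}{r^2}|v_j|\Big)dy+C\int_{|y'|<d}\frac{|b_j|}r|v_j|\,dy'\le C|b_j|d^{1/2}[v]_j.\tag{4.5}$$

By (4.4) and the Cauchy–Schwarz inequality, these differences sum to at most $Cd\|v\|_1$.

Next subtract from $R_j^\flat(v_j)$ the identity (2.4) with the test function $\chi v_j$. The integrands cancel where $\chi=1$, and so

$$R_j^\flat(v_j)=\int_{B_d^+\setminus B_{d/4}^+}(A_j:\nabla v_j+A_j'\cdot v_j)\,dy,\qquad d^2|A_j|+d^3|A_j'|\le C|b_j|.\tag{4.6}$$

Formulas (4.5) and (4.6) provide the extension of $R$ to $V$.

Let $\bar v_j$ be the mean of $v_j$ over $B_{8d}^+$, so that $|\bar v_j|\le Cd^{-1/2}[v]_j$. On constants, the definition of $R_j^\flat$, together with (2.5) and (2.6), gives

$$R_j^\flat(\bar v_j)=-b_j\cdot\bar v_j+O(|b_j|^2|\bar v_j|).$$

By (4.6) and the Poincaré and trace inequalities,

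$$|R_j^\flat(v_j-\bar v_j)|+\Big|\int_{\Gamma_j}\gamma_e\cdot v\,d\Gamma-b_j\cdot\bar v_j\Big|\le Cd^{3/2}\|\nabla v_j\|_{L^2(B_{8d}^+)}.$$

Summing over $j$ and using (4.4), we obtain $|R(v)+(\gamma_e,v)_\Gamma|\le Cd^{1/2}\|v\|_1$.

The bounds for $R$, $\operatorname{div}z$, and $K_z$ involve the jets only through the supremum norms of $ru_j$, $r^2\nabla u_j$, and $r^2p_j$. The last assertion therefore follows from Theorem 2.3. ∎

**4.2. The existence theorem.**

**Theorem 4.2.** *Under the assumptions of §1, let $(U,P)$ be a reference flow and let $\varepsilon>0$. Then (1.1)–(1.4) with $g=0$ has a weak solution $(u,p)$ such that*

$$\|u-U\|_{L^3(\Omega)}<\varepsilon.$$

*More precisely, $u=U+z+w$, where $\|w\|_1<\varepsilon$ and $z$ is supported within distance $\varepsilon$ of $\Gamma$. The field $z$ is smooth up to the boundary except at finitely many points of $\Gamma_N^*$. At each of these it has the behavior (2.7), so that $u\notin H^1(\Omega)$.*

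*In particular, for all data, the uncontrolled problem has infinitely many weak solutions.*

*Proof.* Let $E$ and $\mathcal S$ be as in Lemma 3.2, and let $\theta\in(0,1)$ be small in terms of $\|\mathcal S\|$, $\Omega$, and $\varepsilon$. We make four choices in turn.

First, the functional $\Lambda=\mathcal F(U,P)\in V^*$ vanishes on $H_0^1(\Omega)$. Any $v\in V$ orthogonal to $L^\infty(\Gamma_N)$ belongs to $H_0^1(\Omega)$. By the Hahn–Banach theorem, there is a $\gamma\in L^\infty(\Gamma_N)$ with $\|\Lambda-\gamma\|_{V^*}\le\theta^2$.

Second, take a constant $\lambda$ so large that $\gamma+e-\lambda n$ satisfies the inequalities (4.1) on $\Gamma_N$ for all $e$ in the closed unit ball of $E$. The divergence theorem gives

$$\mathcal F(U,P+\lambda)=\Lambda-\lambda n.$$

Third, since $\Gamma_N^*$ has full measure in $\Gamma_N$, choose $\Gamma_0$ such that, for the same $e$,

$$\|(\gamma+e-\lambda n)\mathbf 1_{\Gamma_N\setminus\Gamma_0}\|_{V^*}\le\theta^2.$$

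Put $\gamma_e=(\gamma+e-\lambda n)\mathbf 1_{\Gamma_0}$.

Fourth, form the array (4.2), with $d$ so small that the left side of (4.3) is at most $\theta^2/(1+\|U\|_1)$ and the support of $z$ lies within distance $\varepsilon$ of $\Gamma$.

We look for a solution of the form

$$u=U+z+w,\qquad p=P+\lambda+\varpi+\tilde p,\qquad(w,\tilde p)\in V\times L^2(\Omega).$$

Expanding $\mathcal F$, we find that it suffices to solve

$$\mathcal L(w,\tilde p)-e=-\Theta(e)-K_zw-c(w,w,\cdot),\qquad\operatorname{div}w=-\operatorname{div}z,\tag{4.7}$$

where $z=z(e)$ and

$$\Theta(e)=(\Lambda-\gamma)+(\gamma+e-\lambda n)\mathbf 1_{\Gamma_N\setminus\Gamma_0}+(R+\gamma_e)+K_zU.$$

By our choices, $\|\Theta(e)\|_{V^*}\le4\theta^2$.

For fixed $e$, consider the equation

$$(w,\tilde p,e')=\mathcal S\big(-\Theta(e)-K_zw-c(w,w,\cdot),\ -\operatorname{div}z\big).$$

On the ball of radius $\theta$, the right side has norm at most $C\theta^2$ and Lipschitz constant at most $C\theta$. Here $C$ depends only on $\|\mathcal S\|$ and $\Omega$. For small $\theta$ there is thus a unique solution in this ball. By Lemma 4.1, it depends continuously on $e$.

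The map $e\mapsto e'$ sends the closed unit ball of $E$ into itself. By Brouwer's theorem it has a fixed point, and there (4.7) holds.

By (2.12), $(u,p)\in W^{1,3/2}(\Omega)\times L^{3/2}(\Omega)$, and $\|u-U\|_{L^3}\le C\theta$. By (2.7), $z\notin L^s(\Omega)$ for every $s>3$, and hence $u\notin H^1(\Omega)$.

A reference flow exists by Lemma 3.1. The solutions just constructed differ from it and converge to it as $\varepsilon\to0$. There are therefore infinitely many. ∎

*Remark.* Away from the points $x_j$, the solution is locally in $H^1$, and the usual local regularity theory applies. The theorem includes the case of vanishing data. There the state of rest is an $L^3$-limit of nonzero solutions, however large the viscosity is.

## 5. Neumann controls and the tracking functional

**5.1. Controls of small $L^1$-norm.** A jet becomes smooth when its singular point is moved slightly outside the domain. The logarithm in (2.6) makes the boundary force needed for this small in $L^1$.

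**Theorem 5.1.** *Under the assumptions of §1, let $(U,P)$ be a reference flow and let $\varepsilon>0$. There is a control $g\in C_c^\infty(\Gamma_N^*)$ for which (1.1)–(1.4) has an $H^1$ solution with*

$$\|u-U\|_{L^3(\Omega)}+\|g\|_{L^1(\Gamma)}+\operatorname{area}(\operatorname{supp}g)<\varepsilon.$$

*In particular, for fixed $\nu,\mu,\alpha,f,u_D$, the stresses $h$ for which the uncontrolled problem has an $H^1$ solution are dense in $L^1(\Gamma_N)$.*

*Proof.* Make the choices in the proof of Theorem 4.2 and keep $d$ fixed. For small $\rho>0$, replace $(u_j,p_j)(y)$ in (4.2) by $(u_j,p_j)(y+\rho e_3)$. The new pair is smooth up to the boundary. Since $|y+\rho e_3|\ge|y|$, the bounds for $K_z$ and $\operatorname{div}z$, and the bound (4.5), remain valid. So does the bound for $\|z\|_{L^3}$.

The translated jet satisfies (2.4), for test functions supported in $r<d/2$, with the right side $\int_{\partial H}t_j^\rho\cdot v\,dy'$. Here

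$$t_j^\rho(y')=-\sigma(u_j,p_j)(y',\rho)e_3.$$

We have $\sigma(u_j,p_j)e_3=0$ on $\partial H\setminus\{0\}$. Using the second bound in (2.6) for $|y'|\ge\rho$, and the first for $|y'|<\rho$, we obtain

$$|t_j^\rho(y')|\le C\,\beta\Big(\frac{|y'|+\rho}d\Big)\frac\rho{(|y'|+\rho)^3}\quad\text{for }|y'|\le d/2.\tag{5.1}$$

Let $\chi_\rho$ be a smooth cutoff equal to one for $|y'|\le\rho^{1/2}$ and supported in $|y'|<2\rho^{1/2}$. Define $g$ by

$$(g,v)_\Gamma=\sum_j\int_{\partial H}\chi_\rho t_j^\rho\cdot v_j\,dy'.$$

By (5.1),

$$\|g\|_{L^1}\le\frac{Cd^{-2}}{\log(d/(3\rho^{1/2}))},\qquad\operatorname{area}(\operatorname{supp}g)\le Cd^{-2}\rho,\qquad\|(\chi-\chi_\rho)t_j^\rho\|_{L^{4/3}}\le C\rho^{1/4}.$$

All three quantities tend to zero with $\rho$, uniformly in $e$.

Now subtract the $j$th term of $(g,v)_\Gamma$ from the translated functional $R_j^\flat$. The result has the form (4.6), plus the term $\int(\chi-\chi_\rho)t_j^\rho\cdot v_j\,dy'$. The coefficients in (4.6) converge uniformly to their previous values as $\rho\to0$. The additional term tends to zero in $V^*$, because traces of $H^1$ fields lie in $L^4$.

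Thus, for small $\rho$, Lemma 4.1 holds with $R-g$ in place of $R$. The fixed point argument for (4.7) then gives $\mathcal F(u,p)=g$, and now $(u,p)\in H^1(\Omega)\times L^2(\Omega)$. ∎

**5.2. Sharpness of the exponents.** In the rest of the paper, $\Gamma$ is of class $C^\infty$ and $\Gamma_N=\Gamma$. We use the following consequence of the estimates of [1], obtained by duality and interpolation; see also [14]. For $3/2\le\ell\le2$, the map

$$(u,p)\mapsto\big(v\mapsto(\sigma(u,p),\nabla v)+(u,v)_\Gamma,\ \operatorname{div}u\big)\tag{5.2}$$

is an isomorphism from $W^{1,\ell}\times L^\ell$ onto $(W^{1,\ell'})^*\times L^\ell$.

**Theorem 5.2.** *Let $\Gamma=\Gamma_N$ be of class $C^\infty$.*

*(a) If $g\in L^2(\Gamma)$, then every weak solution with $u\in L^s(\Omega)$ for some $s>3$ is an $H^1$ solution. In particular, this holds if $u\in W^{1,\ell}(\Omega)$ for some $\ell>3/2$.*

*(b) Let $\alpha=1$, $f=0$, $h=0$, and $q>1$. There exist $\varepsilon_0,C>0$ such that every $H^1$ solution with $\|u\|_{L^3}\le\varepsilon_0$ satisfies $\|u\|_{L^3}\le C\|g\|_{L^q(\Gamma)}$. Consequently, $L^1$ cannot be replaced by $L^q$ in Theorem 5.1.*

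*Proof.* (a) We may assume that $s<\infty$. Suppose that $u\in W^{1,\ell}$ with $3/2\le\ell<2$. Then $u\cdot\nabla u\in L^k$, where $1/k=1/\ell+1/s<1$. By the Sobolev inequality, it belongs to $(W^{1,\tilde\ell'})^*$, where

$$\frac1{\tilde\ell}=\max\Big\{\frac12,\ \frac1\ell-\Big(\frac13-\frac1s\Big)\Big\}.$$

The trace of $u$ lies in $L^2(\Gamma)$, so $f$ and $h+g+(1-\alpha)u|_\Gamma$ define elements of $(H^1)^*$. Existence for (5.2) with the exponent $\tilde\ell$ and uniqueness with the exponent $3/2$ give $(u,p)\in W^{1,\tilde\ell}\times L^{\tilde\ell}$. After finitely many steps we reach the exponent $2$.

(b) We may assume that $q<4/3$. Put $\ell=3q/2$. The Sobolev and trace inequalities, together with (5.2), give

$$\|u\|_{W^{1,\ell}}\le C\|g\|_{L^q(\Gamma)}+C\|u\|_{L^3}\|\nabla u\|_{L^\ell}.$$

For small $\varepsilon_0$, the last term can be absorbed, and the estimate follows.

A nonzero constant field $U$ with $\|U\|_{L^3}<\varepsilon_0$ is a reference flow. By the estimate, it is not an $L^3$-limit of $H^1$ solutions whose controls tend to zero in $L^q$. ∎

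**5.3. The optimization problem.** We conclude with the minimization of (1.5) over pairs $(u,g)$ with $g\in L^2(\Gamma)$ that satisfy (1.6), the boundary stress being the only control.

**Corollary 5.3.** *Let $\Gamma=\Gamma_N$ be of class $C^\infty$, and let $1\le q\le2$.*

*(a) If $s>3$ and $u_0\in L^s(\Omega)$, then minimizing $\mathcal J_{s,q}$ over weak solutions is the same problem as minimizing it over $H^1$ solutions.*

*(b) Let $1\le s\le3$, and let $u_0$ be the velocity of a reference flow that does not solve the uncontrolled problem for any pressure. Then the infimum of $\mathcal J_{s,q}$ over weak solutions is zero and is not attained. For $q=1$, the same is true of the infimum over $H^1$ solutions.*

*Proof.* In (a), finite cost implies $u\in L^s(\Omega)$, and Theorem 5.2(a) applies.

In (b), the infima vanish by Theorems 4.2 and 5.1. A minimizer would have $u=u_0$ and $g=0$, contrary to the hypothesis. ∎

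*Remark.* In [7], the exponent $s=4$ was introduced in order to bound minimizing sequences. Corollary 5.3 shows that it does more: it excludes the jets, as does every exponent above three. For $s\le3$, weak solutions can track any reference flow arbitrarily well with no control at all.
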